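# Magnetic Forces Undo Reparametrization: LEAD on Hidden Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A game between neural networks is often convex–concave in the outputs of the networks and nonconvex–nonconcave in their weights. The optimizer LEAD adds a magnetic force to heavy-ball descent–ascent and was introduced with a convergence proof for quadratic games. We show that this force also removes the nonconvexity caused by parametrization. Consider a monotone game with bilinear coupling, played through an unknown nondegenerate map that may be overparametrized and shared by all players. We prove that the last iterate of LEAD converges globally. With a one-step prediction of the velocity, it attains the rates $O(1/k)$ and $O(\kappa\log(1/\varepsilon))$ that are optimal without any parametrization.

The magnetic information is necessary. On games that LEAD solves in $O(\log(1/\varepsilon))$ steps in every dimension $d$, every deterministic first-order method needs $\Omega(d)$ queries. The class of games is also the natural one. When the magnetic field is invertible, the strong-field limit of LEAD converges globally to a local Nash equilibrium exactly when the game is a reparametrized quadratic game.

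## 1 Introduction

In minimization, a nondegenerate change of parameters does little harm. The objective still decreases along gradient descent, and its stationary points are still global minima. Games behave differently. Standard analyses track a distance to the equilibrium or the norm of the vector field, and neither survives a nonlinear change of parameters. Gradient dynamics can cycle in such *hidden* games [19], and they can fail even under a two-sided Polyak–Łojasiewicz (PL) condition [12]. The known remedies either use the parametrization explicitly [6, 11, 17], or give two players separate parameters and make one much faster than the other [9, 16, 21].

Askari Hemmat, Mitra, Lajoie and Mitliagkas [1] treated the iterate of a game as a charged particle, and opposed its rotation with a magnetic force built from the mixed second derivative of the payoff. Their method, LEAD, improved GAN training. Their proofs, however, concern a quadratic game. We ask what the magnetic force achieves in the nonconvex games for which it was designed.

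The answer starts from one observation. Reparametrization adds an indefinite term to the Jacobian of a game, but this term is symmetric. The magnetic field is the antisymmetric part of the Jacobian, so it sees only the hidden coupling. This leads to three results.

- **Optimal global convergence (Sections 4.1 and 4.2).** LEAD solves hidden games with bilinear coupling, for any number of players, with constraints and with shared parameters. It uses one timescale, no inner solver and no averaging, and it never evaluates the parametrization.
- **A converse (Section 4.3).** Under a nondegeneracy condition, hidden games are exactly the games solved by the strong-field limit of LEAD.
- **A separation from first-order methods (Section 6).** With all condition numbers bounded by an absolute constant, a deterministic method that only evaluates the vector field and its directional derivatives needs $\Omega(d)$ queries. The iteration count of LEAD does not depend on $d$.

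## 2 Problem Setting

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Parameters lie in a closed convex set $\mathcal Z\subset\mathbb R^d$, and $\Pi$ is the projection onto it. A vector $n$ is *normal* at $z$ if $\langle n,z'-z\rangle\le0$ for all $z'\in\mathcal Z$. For a vector field $F$ with Jacobian $\mathbb J$, the *magnetic field* is
$$\mathbb A(z)=\tfrac12\big(\mathbb J(z)-\mathbb J(z)^\top\big).$$

**Setting.** The latent game has vector field
$$T(u)=\nabla\Phi(u)+\mathbb Bu,\qquad u\in\mathbb R^n,$$
where $\Phi$ is convex and $C^2$, and $\mathbb B$ is antisymmetric. This covers every zero-sum payoff $g(u_1)+u_1^\top Bu_2-h(u_2)$ with $g,h$ convex and $C^2$. It also covers every affine monotone operator. The game is played through a $C^2$ map $\chi:\mathbb R^d\to\mathbb R^n$, so the algorithm sees the field
$$F(z)=D\chi(z)^\top T(\chi(z)).\tag{1}$$
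The map $\chi$ is unknown. It need not be injective or close to linear, and it need not split across the players.

For $w\in\mathcal Z$ define
$$E_w(z)=\Phi(\chi(z))-\Phi(\chi(w))+\langle\mathbb B\chi(w),\chi(z)\rangle,\qquad \operatorname{Gap}(z)=\sup_{w\in\mathcal Z}E_w(z)\ge0 .$$
For a zero-sum game $f(x,y)$ with separate parameters, this is the usual duality gap $\sup_{y'}f(x,y')-\inf_{x'}f(x',y)$.

Nondegeneracy means that the model can move its output straight toward a target.

**Definition 1.** Let $C\ge1$ be an integer. A *lift* for $w$ is a $C$-Lipschitz field $Z_w:\mathcal Z\to\mathbb R^d$ such that
$$D\chi(z)Z_w(z)=\chi(z)-\chi(w),\qquad \langle n,Z_w(z)\rangle\ge0\ \text{ for every } n \text{ normal at } z .$$

If $\chi$ is the identity, then $Z_w(z)=z-w$ and $C=1$. If $\chi$ is a diffeomorphism from a compact $\mathcal Z$ onto a convex set, one can take $Z_w=D\chi^{-1}(\chi-\chi(w))$. For unconstrained overparametrized models, the pseudo-inverse replaces the inverse. Lifts are used only in the analysis.

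In Theorems 1 and 2 we assume that, on $\mathcal Z$, we have $\|\mathbb J\|\le L$ and $\mathbb A$ is $\rho$-Lipschitz. We consider two cases, with $z_0$ the starting point.

- **Convex case.** Every $w\in\mathcal Z$ has a lift with $|Z_w|\le D$. We enlarge $D$ if necessary so that $\operatorname{Gap}(z_0)\le LD^2$.
- **Strongly convex case.** The function $\Phi$ is $\mu_0$-strongly convex. There is an equilibrium $u^*=\chi(z^*)$, meaning that $\langle T(u^*),\chi(z)-u^*\rangle\ge0$ on $\mathcal Z$. The point $z^*$ has a lift $Z$ with $\mu|Z|^2\le\mu_0|\chi-u^*|^2$, where $0<\mu\le L$. We put $E=E_{z^*}$ and $D^2=4E(z_0)/\mu$.

We write $\bar L=L+\rho D$, and in the second case $\kappa=\bar L/\mu$.

## 3 Optimization Mechanics

A particle of unit mass, with friction $\gamma$ and charge $q$, obeys
$$\ddot z=-\gamma\dot z-F(z)-q\,\mathbb A(z)\dot z.\tag{2}$$
For $F=(\nabla_xf,-\nabla_yf)$, the matrix $\mathbb A$ consists of the off-diagonal blocks $\nabla_{xy}f$ and $-\nabla_{yx}f$. Then (2) is the equation of motion of [1].

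**Proposition 1.** *The field (1) has magnetic field $\mathbb A=D\chi^\top\mathbb B\,D\chi$. For every lift,*
$$F=\nabla E_w+\mathbb AZ_w,\qquad \langle\nabla E_w,Z_w\rangle\ge E_w.\tag{3}$$
*In the strongly convex case, moreover,*
$$E\ge\tfrac{\mu_0}2|\chi-u^*|^2\ge\tfrac\mu2|Z|^2,\qquad \langle\nabla E,Z\rangle\ge E+\tfrac\mu2|Z|^2.\tag{4}$$

(Proof in Appendix A.)

Substituting (3) into (2) gives
$$\ddot z=-\gamma\dot z-\nabla E_w-q\,\mathbb A\,(\dot z+Z_w/q).\tag{5}$$
The rotational force of the game and the added magnetic force combine into a single Lorentz force. It does no work relative to a medium drifting with velocity $-Z_w/q$, and this drift points toward the target in latent space. The remaining forces are those of a heavy ball in the potential $E_w$. This holds for every $w$ at once, although the algorithm knows none of the drifts.

### 3.1 Discretization

**Algorithm 1 (LEAD with optional prediction).** Choose a learning rate $\eta$, a momentum $\beta$, a coupling coefficient $\alpha$ and $\theta\in\{0,1\}$. Start at rest, with $z_{-2}=z_{-1}=z_0$. Writing $d_k=z_k-z_{k-1}$, iterate
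$$z_{k+1}=\Pi\Big(z_k+\beta d_k-\eta F(z_k)-\alpha\,\mathbb A(z_k)\big[d_k+\theta(d_k-d_{k-1})\big]\Big).\tag{6}$$

For $\theta=0$ and an unconstrained two-player zero-sum game, this is exactly the algorithm of [1]. For $\theta=1$, the magnetic force acts on a linear prediction of the next displacement, at no extra cost.

## 4 Convergence Analysis

### 4.1 Continuous-Time Analysis

**Theorem 1.** *Consider the strongly convex case with $\mathcal Z=\mathbb R^d$. If $q\ge\gamma/\mu$ and $\gamma q\ge3C$, then along (2) the function*
$$\mathcal E_t=E(z)+\tfrac12|\dot z|^2+\tfrac1q\langle Z(z),\dot z\rangle$$
*satisfies $E(z(t))\le3\mathcal E_t\le3e^{-t/q}\mathcal E_0$ for all $t\geq 0$. In particular, $\gamma=\sqrt{3C\mu}$ and $q=\sqrt{3C/\mu}$ give the rate $\sqrt{\mu/(3C)}$.*

(Proof in Appendix B.)

The rate has the square-root dependence on $\mu$ of a heavy ball in minimization. It does not depend on the strength of the coupling.

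### 4.2 Discrete-Time Analysis

The following is our main theorem.

**Theorem 2.** *Run Algorithm 1 with $\eta=\alpha/Q$ and $\beta=1-16C/Q$.*

*(a) In the convex case, use stages $s=0,1,\dots$. Stage $s$ starts at rest from the current point and makes $3Q$ steps with*
$$\alpha=\frac{2^{-(1-\theta)s}}{32\bar L},\qquad Q=2^{(2-\theta)s}\cdot64C .$$
*After any total number $k\ge1$ of steps,*
$$\boxed{\operatorname{Gap}(z_k)\le2^{14}\,\frac{C\bar LD^2}{k}\quad(\theta=1),}\qquad \operatorname{Gap}(z_k)\le2^{10}\,\bar LD^2\sqrt{\frac Ck}\quad(\theta=0).$$

*(b) In the strongly convex case, use the constant parameters $\alpha=1/(128\kappa^{1-\theta}\bar L)$ and $Q=2^{12}C\kappa^{2-\theta}$. Then*
$$\boxed{\tfrac{\mu_0}2|\chi(z_k)-u^*|^2\le E(z_k)\le2\,(1+1/Q)^{-k}E(z_0).}$$

(Proof in Appendix C. The numerical constants are not optimized.)

For an unconstrained nonlinear model, $L$ and $C$ need not be finite globally. They are only needed near one sublevel set.

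**Corollary 1.** *Let $\mathcal Z=\mathbb R^d$, let $\Phi$ be strongly convex, and let $T(\chi(z^*))=0$. Suppose that, within distance $1$ of $\{E\le2E(z_0)\}$, the first two derivatives of $\chi$ are bounded and $D\chi D\chi^\top\succeq\sigma^2I$ for some $\sigma>0$. Then, for either $\theta$ and suitable constant parameters, $\chi(z_k)$ converges linearly to $u^*$. The hypothesis holds for every $z_0$ if $\chi$ is any $C^2$ diffeomorphism of $\mathbb R^d$.*

(Proof in Appendix C.)

### 4.3 The Strong-Field Limit

Measure time in units of $q$ in (2), and let $q\to\infty$. Formally, inertia and friction drop out, leaving the *strong-field flow*
$$\dot z=-\mathbb A(z)^{-1}F(z).\tag{7}$$
We now make no assumption of hidden structure and ask which games this flow solves.

**Theorem 3.** *Let $F$ be a $C^\infty$ field on an open set $\Omega\subset\mathbb R^d$ on which $\mathbb A$ is invertible. Let $F(z^*)=0$, and suppose that $\mathbb J_*=\mathbb J(z^*)$ has positive semidefinite symmetric part. Put $N=\mathbb A(z^*)^{-1}\mathbb J_*$. The following are equivalent.*

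1. *Every solution of (7) that starts in $\Omega$ stays in $\Omega$ for all $t\ge0$ and converges to $z^*$.*
2. *There is a smooth diffeomorphism $\chi$ from $\Omega$ onto an open set $\mathcal U\ni0$, with $e^{-tN}\mathcal U\subset\mathcal U$ for $t\ge0$, such that $F=D\chi^\top\mathbb J_*\chi$.*

(Proof in Appendix D.)

The condition on $\mathbb J_*$ holds at every interior local Nash equilibrium of a two-player zero-sum game. If $\nabla_{xy}f$ is invertible there, we can take $\Omega$ to be the basin of the equilibrium under (7). Thus every such game is a reparametrized quadratic convex–concave game on its whole basin. The map $\chi$ generally mixes $x$ and $y$, so shared parametrizations arise even when the players have separate parameters.

Suppose in addition that $\Omega=\mathbb R^d$, that $F$ is Lipschitz and that $\mathbb A^{-1}$ is bounded. Then (7) can be run backward for all time, so $e^{tN}\mathcal U=\mathcal U$ and $\mathcal U=\mathbb R^d$. If the symmetric part of $\mathbb J_*$ is positive definite, Corollary 1 applies. Global convergence of (7) then implies that Algorithm 1 can be tuned to converge linearly from any given point.

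## 5 Comparison of Convergence Rates

Table 1 compares methods that do not use $\chi$, in the strongly convex case. Hidden strong convexity with separate parameters implies a two-sided PL condition, which is the source of the first two rows.

| Method | Parametrization | Iterations to accuracy $\varepsilon$ |
|---|---|---|
| Two-timescale alternating descent–ascent [9, 16, 21] | two separate maps | $O(\kappa^3\log(1/\varepsilon))$ |
| Nested descent–ascent [9] | two separate maps | $O(\kappa^2\log^2(1/\varepsilon))$ |
| Any deterministic first-order method (Theorem 4) | shared | $\Omega(d)$, even for $\kappa=O(1)$ |
| LEAD, $\theta=0$ (Theorem 2) | separate or shared | $O(\kappa^2\log(1/\varepsilon))$ |
| LEAD, $\theta=1$ (Theorem 2) | separate or shared | $O(\kappa\log(1/\varepsilon))$ |

*Table 1. The factor $C(1+\rho D/L)$ is treated as a constant. The first two rows also allow latent couplings that are not bilinear.*

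When $\chi$ is the identity, $C=1$ and $\rho=0$. In that case, and in high dimension, deterministic first-order methods have worst-case gap $\Omega(LD^2/k)$ [15]. They also need $\Omega(\kappa\log(1/\varepsilon))$ steps in the strongly convex case [22]. Both bounds are proved on quadratic two-player games, where three gradient evaluations give a product $\mathbb Av$, so they also apply to methods with a magnetic term. Theorem 2 with $\theta=1$ is therefore optimal up to an absolute multiple of $C(1+\rho D/L)$.

## 6 Comparison of Computational Cost

A step of (6) needs one evaluation of $F$, one product $\mathbb Jv$, one product $\mathbb J^\top v$ and one projection. With automatic differentiation, the two products cost a constant number of evaluations of $F$.

Extragradient and optimistic methods imitate second-order terms by taking differences of $F$. The next theorem shows that no such imitation can replace the magnetic force. A *first-order query* is a pair $(z,v)$, and its answer is $(F(z),\mathbb J(z)v)$.

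**Theorem 4.** *There is an absolute constant $c$ such that, for every even $d\ge6$, there is a family of fields (1) on $\mathcal Z=\mathbb R^d$ with the following properties.*

1. *The latent payoff is $\frac12|u_1|^2+u_1^\top Bu_2-\frac12|u_2|^2$ with $\|B\|\le1$. The map $\chi$ is a diffeomorphism, and the first two derivatives of $\chi$ and $\chi^{-1}$ are bounded by $c$.*
2. *The strongly convex case holds with $L,C,1/\mu\le c$, with $\rho=0$, and with $E(0)\le16$. Hence Algorithm 1, started at $0$, reaches $E\le\varepsilon$ in $O(\log(1/\varepsilon))$ steps, independently of $d$.*
3. *For every deterministic algorithm making at most $d/6-1$ first-order queries, there is a member of the family on which its output $z$ has $E(z)\ge2$.*

(Proof in Appendix E.)

The linear dependence on $d$ is sharp, because $d$ queries determine $\mathbb A(z)$. The theorem does not cover methods that are given $\chi$. It also relies on shared parameters: in a two-player zero-sum game with separate parameters, two first-order queries give $\mathbb Av$.

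## 7 Examples

### 7.1 Adversarial Training and Multi-Player Games

Suppose a GAN objective on a finite sample space is bilinear in the generated distribution and the discriminator's values, apart from convex penalties on each. It then has the form (1), even if the two networks share layers. The same holds for monotone polymatrix games with any number of players, including when a single network produces all the strategies. Theorem 2 applies whenever the parametrization satisfies the assumptions of Section 2.

### 7.2 Nonlinear Temporal-Difference Learning

Consider a finite irreducible Markov chain with transition matrix $P$, stationary distribution $\pi$, rewards $r$ and discount $\delta<1$. Let $V_z$ be a value model. The expected TD(0) direction is $-F$, with
$$\chi(z)=V_z,\qquad T(u)=\operatorname{diag}(\pi)\big((I-\delta P)u-r\big).$$
This operator is affine and strongly monotone [18]. The magnetic term is an average over single transitions $s\to s'$ and involves only first derivatives of the model:
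$$\mathbb A(z)v=\tfrac\delta2\,\mathbb E\big[\nabla V_z(s')\langle\nabla V_z(s),v\rangle-\nabla V_z(s)\langle\nabla V_z(s'),v\rangle\big].$$

Brandfonbrener and Bruna [4] prove convergence of overparametrized TD when the conditioning of the model is small compared with the reversibility of the chain. By Corollary 1, the expected update with momentum and a magnetic term needs no relation between the two. Some nondegeneracy of the model remains necessary: the divergent example of [18] has a single parameter, so its magnetic field is zero.

## 8 Related Work

**Game Optimization.** Hidden games were introduced in [19, 20]. Natural-gradient and preconditioned methods [11, 17] invert the Gram matrix of $D\chi$, and surrogate-loss methods [6] fit a latent step with an inner loop. All of these use $\chi$ explicitly. The closest guarantees that do not use it are those of Table 1. In particular, Patel and Vlatakis-Gkaragkounis [16] study our strongly convex two-player latent model with two separate networks.

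The antisymmetric part of the Jacobian was brought into game optimization by Balduzzi et al. [2], who apply it to $F$. Applying it to the velocity is the idea of [1]. The prediction in (6), and the way its error telescopes, are adapted from forward-reflected methods [10].

**Dynamical Systems and Lower Bounds.** Without reparametrization, Lyapunov functions that combine a Lagrangian gap with kinetic energy are standard for inertial primal–dual dynamics [3]. Chen and Wei [5] give accelerated methods for operators of the form $\nabla\Phi+\mathbb B$.

In symplectic geometry, (7) is a Liouville flow. The local content of Theorem 3 belongs to the classical theory of normal forms [7, 8]. We include a direct proof, and what is new is its meaning for game dynamics. Theorem 4 uses Nemirovski's resisting oracle [14] and the stagnation of Krylov methods on roots of unity [13]. Its new step is to realize such a spectrum in a reparametrized strongly monotone game.

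## 9 Conclusion and Future Direction

The magnetic field of a game is unaffected by the curvature of its parametrization. LEAD therefore solves hidden games with bilinear coupling at convex–concave rates, including games on which every deterministic first-order method needs a number of queries proportional to the dimension.

Our guarantees assume exact evaluations, a nondegenerate model and known bounds on the constants. Natural next questions concern noisy updates, models that lose rank, the optimal dependence on $C$, and a version of Theorem 4 for randomized algorithms.

## Appendix A. Proof of Proposition 1

Differentiating (1) gives
$$\mathbb J=D\chi^\top(\nabla^2\Phi+\mathbb B)D\chi+\sum_iT_i(\chi)\nabla^2\chi_i .$$
Every term is symmetric except $D\chi^\top\mathbb BD\chi$, which is antisymmetric. This identifies $\mathbb A$.

Put $u=\chi(z)$ and $u'=\chi(w)$. Then $\nabla E_w=D\chi^\top(\nabla\Phi(u)+\mathbb Bu')$, so
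$$F-\nabla E_w=D\chi^\top\mathbb B(u-u')=\mathbb AZ_w.$$
Since $\langle\mathbb Bu',u'\rangle=0$, we also have
$$\langle\nabla E_w,Z_w\rangle-E_w=\Phi(u')-\Phi(u)-\langle\nabla\Phi(u),u'-u\rangle .$$
The right side is nonnegative, and it is at least $\frac{\mu_0}2|u-u'|^2$ if $\Phi$ is $\mu_0$-strongly convex. In that case we also have $E\ge\langle T(u^*),u-u^*\rangle+\frac{\mu_0}2|u-u^*|^2$. These facts give (3) and (4). ∎

## Appendix B. Proof of Theorem 1

Let $v=\dot z$, and take the inner product of (5) with $v+Z/q$. The term containing $\mathbb A$ vanishes. Hence, for almost every $t$,
$$\dot{\mathcal E}_t=-\gamma|v|^2-\tfrac\gamma q\langle v,Z\rangle-\tfrac1q\langle\nabla E,Z\rangle+\tfrac1q\big\langle\tfrac{d}{dt}Z,v\big\rangle .$$
We have $|\frac d{dt}Z|\le C|v|$, $(C+\frac12)/q\le\gamma/2$ and $1/q\le\gamma$. With (4), this gives
$$\dot{\mathcal E}_t+\tfrac1q\mathcal E_t\le-\tfrac\gamma2|v|^2+\tfrac\gamma q|v||Z|-\tfrac\mu{2q}|Z|^2\le\Big(\frac\gamma{2q^2}-\frac\mu{2q}\Big)|Z|^2\le0 .$$
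Since $\mu q^2\ge\gamma q\ge3$, inequality (4) also gives
$$\mathcal E_t\ge E+\tfrac14|v|^2-|Z|^2/q^2\ge\tfrac13E+\tfrac14|v|^2.$$
The velocity is therefore bounded, the solution exists for all time, and the claim follows. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 1

Fix $w$, with $w=z^*$ in the strongly convex case. In the convex case, set $\mu=0$. We drop the index $w$, and a subscript $k$ denotes evaluation at $z_k$. Put
$$\lambda=1+1/Q,\qquad m=\beta Q,\qquad e_k=d_k-d_{k-1},\qquad \xi_k=d_k+Z_k/Q,$$
$$P_k=\langle d_k,Z_k\rangle,\qquad G_k=\alpha Q\langle\mathbb A_{k-1}e_k,\xi_k\rangle .$$
The discrete Lyapunov function is
$$V_k=\alpha E_k+\tfrac m2|d_k|^2+\beta P_k+\theta\big(\tfrac m4|e_k|^2-G_k\big),\qquad V_0=\alpha E_0 .$$

**Lemma 1.** *Suppose that $Q\ge64C$ and $\alpha L\le1/16$. If $\theta=0$, suppose also that $\alpha^2L^2Q\le C/4$. Then*
$$V_k\ge\alpha E_k+\tfrac Q9|d_k|^2-\tfrac2Q|Z_k|^2.\tag{8}$$
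*If moreover*
$$\alpha\rho\,\big(|Z_k|+Q|d_k|\big)\le C,\tag{9}$$
*then*
$$\lambda V_{k+1}\le V_k+\Big(16C-\frac{\alpha\mu Q}2\Big)\frac{|Z_{k+1}|^2}{Q^2}.\tag{10}$$

*Proof.* Write
$$a=|d_k|,\quad b=|d_{k+1}|,\quad r=|e_k|,\quad s=|e_{k+1}|,\quad \zeta_0=|Z_k|/Q,\quad \zeta=|Z_{k+1}|/Q.$$
Note that $\frac34Q\le m\le Q$.

*Step 1: the bound (8).* We have $|P_k|\le Q(a^2/4+\zeta_0^2)$ and
$$\tfrac m4r^2-G_k\ge\tfrac{3Q}{16}r^2-\tfrac Q{16}r(a+\zeta_0)\ge-\tfrac Q{96}(a^2+\zeta_0^2).$$
Since $\frac38-\frac14-\frac1{96}\ge\frac19$, inequality (8) follows.

*Step 2: testing the update.* By (6), the vector
$$-\big(d_{k+1}-\beta d_k+\eta F_k+\alpha\mathbb A_k(d_k+\theta e_k)\big)$$
is normal at $z_{k+1}$. Its inner products with $d_{k+1}$ and with $Z_{k+1}$ are therefore nonnegative, and so is its inner product with $\xi_{k+1}$. By (3),
$$F_k+Q\mathbb A_k(d_k+\theta e_k)=\nabla E_k+Q\mathbb A_k\xi_{k+1}-\mathbb A_k(Z_{k+1}-Z_k)+Q\mathbb A_k(\theta e_k-e_{k+1}).$$
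The second term on the right is orthogonal to $\xi_{k+1}$. We obtain $I_1+I_2+I_3\le0$, where
$$\begin{aligned}I_1&=Q\langle d_{k+1}-\beta d_k,\xi_{k+1}\rangle,\\ I_2&=\alpha\langle\nabla E_k-\mathbb A_k(Z_{k+1}-Z_k),\xi_{k+1}\rangle,\\ I_3&=\alpha Q\langle\mathbb A_k(\theta e_k-e_{k+1}),\xi_{k+1}\rangle .\end{aligned}$$

*Step 3: the inertial term.* Since $Q(d_{k+1}-\beta d_k)=me_{k+1}+16Cd_{k+1}$ and $|Z_{k+1}-Z_k|\le Cb$,
$$I_1\ge\tfrac m2(b^2-a^2+s^2)+16Cb^2+P_{k+1}-\beta P_k-Cab .$$

*Step 4: the potential term.* For $z\in[z_k,z_{k+1}]$, the identity $\nabla E=F-\mathbb AZ$ gives
$$|\nabla E(z)-\nabla E_k|\le\Lambda|z-z_k|,\qquad \Lambda=L+LC+\rho|Z_k|.$$
By (9), $\alpha\Lambda\le9C/8$. Using (3) or (4) at $z_{k+1}$, we get
$$\langle\nabla E_k,d_{k+1}\rangle\ge E_{k+1}-E_k-\tfrac\Lambda2b^2,\qquad \langle\nabla E_k,Z_{k+1}\rangle\ge E_{k+1}+\tfrac\mu2|Z_{k+1}|^2-\Lambda b|Z_{k+1}| .$$
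The remaining part of $I_2$ is at most $\frac C{16}b(b+\zeta)$ in absolute value. Thus
$$I_2\ge\alpha(\lambda E_{k+1}-E_k)+\tfrac{\alpha\mu Q}2\zeta^2-2Cb(b+\zeta).$$

*Step 5: the magnetic term.* We have
$$\alpha Q\langle\mathbb A_ke_k,\xi_{k+1}\rangle=G_k+\alpha Q\langle(\mathbb A_k-\mathbb A_{k-1})e_k,\xi_k\rangle+\alpha Q\langle\mathbb A_ke_k,\xi_{k+1}-\xi_k\rangle .$$
By (9) and $|\xi_{k+1}-\xi_k|\le s+Cb/Q$, it follows that
$$I_3\ge\theta G_k-G_{k+1}-\theta r\big(Ca+\tfrac C{16}b+\tfrac Q{16}s\big).$$

*Step 6: collecting terms.* Combining Steps 2 to 5 with the definition of $V$ gives
$$\lambda V_{k+1}-V_k\le-16Cb^2-\tfrac m2s^2+\tfrac{\theta m}4(\lambda s^2-r^2)-\tfrac{\alpha\mu Q}2\zeta^2+R_1+\theta R_2+R_3+R_4,$$
with the remainders defined below. Using $a\le b+s$ and Young's inequality,
$$\begin{aligned}
R_1&=Cab+2Cb(b+\zeta)+\tfrac12b^2&&\le5Cb^2+\tfrac C2s^2+C\zeta^2,\\
R_2&=r\big(Ca+\tfrac C{16}b+\tfrac Q{16}s\big)&&\le Cb^2+\big(\tfrac{3C}2+\tfrac Q{32}\big)r^2+\big(\tfrac C2+\tfrac Q{32}\big)s^2,\\
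R_3&=(\lambda\beta-1)P_{k+1}\le16Cb\zeta&&\le8Cb^2+8C\zeta^2,\\
R_4&=(1-\theta\lambda)G_{k+1}\le\tfrac12\sqrt{CQ}\,s(b+\zeta)&&\le2Cb^2+\tfrac Q{16}s^2+2C\zeta^2 .
\end{aligned}$$
For $R_3$ we used $\beta\le\lambda\beta\le1$. For $R_4$ we used $|1-\theta\lambda|\,\alpha LQ\le\frac12\sqrt{CQ}$. When $\theta=0$ this is the extra hypothesis, and when $\theta=1$ the left side equals $\alpha L$.

We now add up the coefficients in the remainders.

- For $b^2$ the total is at most $16C$, which is cancelled.
- For $s^2$ it is at most $C+3Q/32\le7Q/64$, which is less than $m(2-\lambda)/4$.
- For $r^2$ it is at most $\theta Q/16\le\theta m/4$.
- For $\zeta^2$ it is $11C\le16C$.

This proves (10). ∎

All parameter choices in Theorem 2 satisfy the first hypotheses of Lemma 1, and they satisfy $\alpha\rho D\le1/32$. Consequently (9) holds whenever
$$|Z_k|\le D,\qquad Q|d_k|\le25\sqrt C\,D.\tag{11}$$

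**Proof of Theorem 2(a).** Consider one stage, with its iterates numbered from $0$. Suppose that it starts with
$$\operatorname{Gap}(z_0)\le\frac{48CD^2}{\alpha Q}.\tag{12}$$
We prove (11) for all $w$ by induction. It holds at $k=0$. If it holds before time $k$, then (10) and $\sum_{i\ge1}\lambda^{-i}=Q$ give
$$V_k\le\lambda^{-k}\alpha\operatorname{Gap}(z_0)+16CD^2/Q.$$
Apply (8) and take the supremum over $w$, on which the iterates do not depend:
$$\alpha\operatorname{Gap}(z_k)+\tfrac Q9|d_k|^2\le\big(48\lambda^{-k}+18\big)\frac{CD^2}Q.\tag{13}$$
The gap is nonnegative, so $Q^2|d_k|^2\le594CD^2$. This gives (11) at time $k$.

Since $\lambda^{3Q}\ge8$, the stage ends with gap at most $24CD^2/(\alpha Q)$. The product $\alpha Q$ doubles between stages, so (12) holds for the next stage. For the first stage, (12) follows from $\operatorname{Gap}(z_0)\le LD^2$. By (13), every iterate has gap at most $66CD^2/(\alpha Q)$, with the parameters of its own stage.

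Now let $k$ count all steps from the beginning. If $\theta=1$, then $k<6Q$, so $\alpha Q>k/(192\bar L)$. If $\theta=0$, then $k<4Q$, so $\alpha Q=\sqrt{64CQ}/(32\bar L)>\sqrt{Ck}/(8\bar L)$. Both bounds follow. ∎

**Proof of Theorem 2(b).** Here $\alpha\mu Q=32C$, so (10) reads $\lambda V_{k+1}\le V_k$. By (4),
$$2|Z_k|^2/Q\le4E_k/(\mu Q)\le\alpha E_k/2.$$
If (11) holds before time $k$, then (8) gives
$$\tfrac\alpha2E_k+\tfrac Q9|d_k|^2\le\lambda^{-k}\alpha E_0 .$$
Hence $|Z_k|^2\le2E_k/\mu\le D^2$ and $Q^2|d_k|^2\le9\alpha QE_0=72CD^2$. This gives (11) at time $k$, and the theorem follows by induction. ∎

**Proof of Corollary 1.** Let $\mathcal N$ be the neighbourhood in the statement. On $\mathcal N$ put $Z=D\chi^\top(D\chi D\chi^\top)^{-1}(\chi-u^*)$, and let $\mu=\mu_0\sigma^2$. By (4) and the bound on $D\chi$, the map $\chi$ is bounded on $\mathcal N$. Hence $F$, $\mathbb J$, $D\mathbb A$ and $DZ$ are bounded there. This defines $L\geq\mu$, $\rho$ and $C$.

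Lemma 1 uses these bounds only on the segments $[z_{k-1},z_k]$ and $[z_k,z_{k+1}]$. In the induction for part (b), we have $E_k\le2E_0$ and (11) up to time $k$. Then (6) gives
$$|d_{k+1}|\le50\sqrt C\,D/Q+\eta\sup_{\mathcal N}|F| .$$
Replace $L$ by a number large enough that the right side is below $1$. The next segment then lies in $\mathcal N$, and the induction continues. If $\chi$ is a diffeomorphism of $\mathbb R^d$, then $\mathcal N$ is compact by (4), so the hypothesis holds automatically. ∎

## Appendix D. Proof of Theorem 3

Translate so that $z^*=0$, and put $Y=\mathbb A^{-1}F$, so that $DY(0)=N$. Write $\mathbb J_*=\mathbb S_*+\mathbb A_*$ with $\mathbb S_*\succeq0$ symmetric. Then $N=I+\mathbb A_*^{-1}\mathbb S_*$. The matrix $\mathbb A_*^{-1}\mathbb S_*$ has the same eigenvalues as the antisymmetric matrix $\mathbb S_*^{1/2}\mathbb A_*^{-1}\mathbb S_*^{1/2}$. Thus every eigenvalue of $N$ has real part $1$. In particular, $\mathbb J_*$ is invertible and $\|e^{tN}\|=O(e^{1.1t})$ as $t\to\infty$.

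**(2) implies (1).** The computation in Appendix A gives $\mathbb A=D\chi^\top\mathbb A_*D\chi$, so $D\chi\,Y=N\chi$. The solution of (7) from $z$ is therefore $\chi^{-1}(e^{-tN}\chi(z))$. It converges to $\chi^{-1}(0)$, which is the only zero of $F$.

**(1) implies (2).** Let $\varphi_t$ be the flow of (7).

*Decay of the flow.* There is an inner product in which $\langle Nv,v\rangle\ge0.95\langle v,v\rangle$. In this inner product, $\langle DY(z)v,v\rangle\ge0.9\langle v,v\rangle$ for $z$ in a small ball around $0$, and this ball is forward invariant. By assumption, every compact subset of $\Omega$ enters the ball in finite time. Hence $\varphi_t$ and $D\varphi_t$ are $O(e^{-0.9t})$ on compact sets.

Each higher derivative of $\varphi_t$ solves the same variational equation, with a source made of products of at least two lower derivatives. By induction, it is also $O(e^{-0.9t})$.

*Construction of $\chi$.* Let $\chi_t=e^{tN}\varphi_t$ and $R(z)=Y(z)-Nz$. Then $\partial_t\chi_t=-e^{tN}R\circ\varphi_t$. Since $R$ vanishes to second order at $0$, this expression and all its spatial derivatives are $O(e^{1.1t-1.8t})$ on compact sets. So $\chi_t$ converges, with all derivatives, to a smooth map $\chi$ satisfying
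$$\chi(0)=0,\qquad D\chi(0)=I,\qquad \chi\circ\varphi_t=e^{-tN}\chi .$$
The map $\chi$ is a diffeomorphism near $0$. The map $\varphi_t$ is an injective local diffeomorphism, and for large $t$ it carries any given compact set close to $0$. The last identity therefore shows that $\chi$ is an injective local diffeomorphism on $\Omega$, and that $\mathcal U=\chi(\Omega)$ is forward invariant under $e^{-tN}$.

*Identification of $F$.* Differentiating $\langle F,Y\rangle=\langle\mathbb AY,Y\rangle=0$ gives $DY^\top F=-\mathbb J^\top Y$. Hence $DY^\top F+\mathbb JY=2\mathbb AY=2F$, and
$$\tfrac d{dt}\big[D\varphi_t^\top F(\varphi_t)\big]=-D\varphi_t^\top\big(DY^\top F+\mathbb JY\big)(\varphi_t)=-2D\varphi_t^\top F(\varphi_t).$$
The same computation for the linear field $\mathbb J_*z$ gives $e^{tN^\top}\mathbb J_*e^{tN}=e^{2t}\mathbb J_*$. Therefore
$$F=e^{2t}D\varphi_t^\top F(\varphi_t)=e^{2t}D\varphi_t^\top\mathbb J_*\varphi_t+O(e^{2t-2.7t})=D\chi_t^\top\mathbb J_*\chi_t+o(1).$$
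Letting $t\to\infty$ completes the proof. ∎

## Appendix E. Proof of Theorem 4

Let $d=2p$, and identify $\mathbb R^d$ with $\mathbb C^p$, keeping the real inner product. For $j=1,\dots,p$ put
$$c_j=\tfrac45\cos\tfrac{2\pi j}p,\qquad a_j=\sqrt{1-c_j^2}\in\big[\tfrac35,1\big],\qquad h_j=c_j-1 .$$
The latent field is $T(u)_j=(1+ia_j)u_j$. This is the field of the stated payoff, with $u=u_1+iu_2$ and $B=-\operatorname{diag}(a_j)$. Its equilibrium is $u^*=0$. All implied constants below are absolute.

**Step 1: a twist.** Fix a smooth function $b$ on $[0,\infty)$ with $b(s)=\frac12\log s$ for $s\ge1$. For $w\in\mathbb C^p$, let $s=|w|^2$ and $H=\sum_jh_j|w_j|^2$. Define
$$\vartheta_j(w)=\frac{h_jb(s)+b'(s)H}{a_j},\qquad \chi_0(w)_j=e^{i\vartheta_j(w)}w_j .$$
The angles depend only on the moduli $|w_j|$, which $\chi_0$ preserves. So $\chi_0$ is a diffeomorphism, and its inverse uses the opposite angles.

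For $l=1,2,3$ we have $|b^{(l)}(s)|=O((1+s)^{-l})$. Hence $|\nabla\vartheta_j|=O((1+|w|)^{-1})$ and $\|\nabla^2\vartheta_j\|=O((1+|w|)^{-2})$. Together with
$$(D\chi_0(w)v)_j=e^{i\vartheta_j}\big(v_j+iw_j\langle\nabla\vartheta_j,v\rangle\big),\tag{14}$$
this shows that the first two derivatives of $\chi_0$ and of its inverse are $O(1)$.

Let $F_0=D\chi_0^\top T(\chi_0)$. By (14), $F_0(w)=T(w)+\sum_ja_j|w_j|^2\nabla\vartheta_j$. The sum equals $Hb'\nabla s+s\nabla(b'H)$, so
$$F_0=T+\nabla S,\qquad S=s\,b'(s)H .$$
Thus $F_0$ has a constant magnetic field, and $\|\nabla^2S\|=O(1)$. For $|w|>1$ we have $S=H/2$, so
$$F_0(w)_j=(c_j+ia_j)w_j.\tag{15}$$

**Step 2: a stretch.** Let $\mathbb P$ act on each of the $p$ planes as $\operatorname{diag}(\sqrt2,1/\sqrt2)$. Let $\mathbb M$ be block diagonal with blocks
$$\mathbb M_j=\mathbb P\begin{pmatrix}c_j&-a_j\\a_j&c_j\end{pmatrix}\mathbb P=\begin{pmatrix}2c_j&-a_j\\a_j&c_j/2\end{pmatrix}.$$
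This block has determinant $1$ and trace $2\cos(2\pi j/p)$, so $\omega_j=e^{2\pi ij/p}$ is one of its eigenvalues. A unit left eigenvector for $\omega_j$ has a coordinate of modulus at least $1/\sqrt2$. Let the $j$th block of $\hat z\in\mathbb R^d$ be $4/\sqrt p$ times the corresponding coordinate vector.

Then $|\hat z|=4$. For every real polynomial $g(t)=\sum_lg_lt^l$ of degree less than $p$,
$$|g(\mathbb M)\hat z|^2\ge\frac8p\sum_j|g(\omega_j)|^2=8\sum_lg_l^2.\tag{16}$$
Let $K_l=\operatorname{span}(\mathbb M\hat z,\dots,\mathbb M^l\hat z)$. By (16), $\dim K_l=l$ for $l<p$. Also, every $z\in K_{p-1}$ has $|z-\hat z|^2\ge8$, and hence
$$|\mathbb P(z-\hat z)|\ge2.\tag{17}$$

**Step 3: the family.** For an orthogonal matrix $\mathbb U$, put
$$w=\mathbb P(\mathbb U^\top z-\hat z),\qquad \chi(z)=\chi_0(w).$$
Then $F(z)=\mathbb U\mathbb PF_0(w)$ and $E(z)=|w|^2/2$, so $E(0)\le16$. Property 1 follows from Step 1.

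The Jacobian of $F$ is $O(1)$, and $\mathbb A$ is constant with $\|\mathbb A^{-1}\|\le5/3$. The field $Z=D\chi^{-1}\chi$ satisfies $|Z|=O(|\chi|)$. By the computation in Appendix A, it equals $\mathbb A^{-1}(F-\nabla E)$, so it is $O(1)$-Lipschitz. Together with Theorem 2(b), this proves property 2.

**Step 4: the adversary.** Choose an orthonormal basis $f_1,\dots,f_d$ with $K_l=\operatorname{span}(f_1,\dots,f_l)$ for $l<p$. We fix the orthonormal vectors $\mathbb Uf_l$ gradually as the algorithm runs.

Suppose that $3t$ of them are fixed after $t$ queries, and that the next query is $(z,v)$. Choose the next two so that $z,v\in\mathbb UK_{3t+2}$, and then one more arbitrarily. Answer with
$$\mathbb U\mathbb M(\mathbb U^\top z-\hat z)\quad\text{and}\quad\mathbb U\mathbb M\mathbb U^\top v .$$
Both $\mathbb M\hat z$ and $\mathbb MK_{3t+2}$ lie in $K_{3t+3}$, so these answers depend only on vectors that are already fixed.

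After $t\le p/3-1$ queries, choose one more vector so that the output lies in $\mathbb UK_{3t+1}\subset\mathbb UK_{p-1}$. Complete $\mathbb U$ arbitrarily. By (17), all query points and the output have $|w|\ge2$. By (15), the answers given were the true values of $F(z)$ and $\mathbb J(z)v$ for this $\mathbb U$. The output has $E=|w|^2/2\ge2$, which proves property 3. ∎
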